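\documentclass[12pt,reqno]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\bbr}{\mathbb{R}}
\newcommand{\bbz}{\mathbb{Z}}
\newcommand{\bbe}{\mathbb{E}}
\newcommand{\bbp}{\mathbb{P}}
\newcommand{\bfp}{\mathbf{p}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfeps}{\boldsymbol{\varepsilon}}
\newcommand{\bfxi}{\boldsymbol{\xi}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Toe}{\mathsf{T}}
\newcommand{\Su}{\mathsf{S}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\htop}{h_{\mathrm{top}}}

\theoremstyle{plain}
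\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title[A Szeg\H{o} Formula for Entropy and Complexity]{A Szeg\H{o} Formula for the Entropy and Complexity of Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the behavior of the entropy--complexity pair for long ordinal patterns, for every Gaussian process whose increments are centered, stationary, and purely non-deterministic. As the pattern length $m$ grows, the ratio of complexity to normalized entropy equals $1-e^{-mJ+o(m)}$. Here, $J$ is an explicit functional of the spectrum, namely the Chernoff information rate between the process and its innovations. For the Gaussian random walk, $e^{-J}=\sqrt3/2$. On this exponential scale, complexity is not a function of entropy: Gaussian moving averages fill the interior of the attainable region. We further show that, for a given minimum-phase ARIMA filter, Gaussian innovations minimize the exponent among regular, rapidly decaying densities, and that complexity yields the topological entropy for a class of interval maps. As applications to Gaussian processes, we obtain the optimal error exponent of rank tests for serial dependence and, under geometric mixing, the limits of the estimated exponents.
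\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

\citet{BP02} proposed to describe a time series by the distribution $\bfp$ of its ordinal patterns (OPs) of length $m$, and to summarize $\bfp$ by its Shannon entropy. \citet{La04} and \citet{Ro07} added a second summary, the statistical complexity, which is the product of the normalized entropy and the normalized Jensen--Shannon divergence between $\bfp$ and the uniform distribution. The resulting entropy--complexity plane is widely used for distinguishing noise from chaos. Its interpretation rests largely on simulations, in which chaotic maps appear near the upper boundary computed by \citet{Ma06}, while fractional Brownian motion and other colored noises appear further below. Methods for statistical inference in the plane are more recent, see \citet{Ch22}.

\smallskip
\citet{SW25} derived the joint asymptotic distribution of the two estimated coordinates for fixed $m$, and their findings cast doubt on the role of the second one. In their examples with $m=3$, the asymptotic correlation of entropy and complexity is equal or close to $-1$, a dependence test gains no power from the complexity, and all stationary Gaussian processes lie on a single curve. This raises the question which property of the data-generating process (DGP) the complexity measures, and whether this property is already captured by the entropy. Direct computation does not lead far, because Gaussian OP probabilities are known in closed form only up to $m=4$ \citep{BS07}.

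\smallskip
For the entropy, the corresponding question has been addressed by letting $m\to\infty$. \citet{BKP02} showed that one obtains the Kolmogorov--Sinai entropy of a piecewise monotone interval map; see \citet{GK19} and \citet{MS26} for the scope of this result, and \citet{ADT24} for growth classes that cover random processes. We know of no such identification for the complexity. The closest theoretical work we are aware of is that of \citet{Sa26}, who gives conditions under which observational noise lowers the ratio of complexity to entropy for fixed $m$.

\smallskip
Our main result identifies this ratio for every Gaussian process with centered, stationary, and purely non-deterministic increments. If $f$ is the spectrum and $\sigma^2$ the innovation variance, then
\begin{equation}\label{eq:intro}
\lim_{m\to\infty}-\frac1m\log\Big(1-\frac{\text{complexity}}{\text{normalized entropy}}\Big)
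=\max_{0\le s\le1}\frac1{4\pi}\int_{-\pi}^{\pi}\log\Big(s+(1-s)\frac{f(\lambda)}{\sigma^2}\Big)\,d\lambda .
\end{equation}
No mixing or smoothness condition is needed, so long memory, fractional Brownian motion, and spectra with zeros are included. The entropy is governed by a different functional of $f$, and we show that the two functionals are related by nothing more than an inequality.

\smallskip
The right-hand side of \eqref{eq:intro} is the information rate of \citet{Ch52} between the process and white noise of variance $\sigma^2$. Such spectral expressions are classical if the values of the process are observed \citep{KP80}. What has to be proved is that the ranks retain this rate, although they cannot tell one white noise from another. For this purpose, we combine the method of types \citep{Ho65} with the inequality of \citet{BL76}. Earlier results in this spirit are the Bahadur sufficiency of ranks for independent observations \citep{Ha74,GLR76} and the efficiency of serial rank tests under contiguous alternatives \citep{HIP85,Ha94}. Minimizing a R\'enyi divergence over product laws also appears in \citet{LP18}, for i.i.d.\ pairs on finite alphabets.

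\smallskip
Section~\ref{sec:scale} introduces the scale on which we study the plane. Section~\ref{sec:gauss} presents the main theorem and the region filled by Gaussian processes. In Section~\ref{sec:compare}, we turn to non-Gaussian linear processes and to interval maps. Section~\ref{sec:appl} treats testing and estimation, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:tools} states the main results that we use from the literature, and Appendix~\ref{app:proofs} contains the proofs.

\section{Entropy and Complexity on an Exponential Scale}\label{sec:scale}

The OP $\Pi(\bfx)\in S_m$ of $\bfx\in\bbr^m$ is its vector of ranks, with ties broken by position. All our DGPs $(X_t)$ have stationary increments and almost surely no ties. We write $\Pi_t=\Pi(X_t,\dots,X_{t+m-1})$, denote its probability mass function (pmf) by $\bfp=(p_\pi)_{\pi\in S_m}$, and let $\bfu$ be the uniform pmf on $S_m$. In the notation of \citet{SW25}, entropy, disequilibrium, and complexity are
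\begin{gather*}
H(\bfp)=-\sum_\pi p_\pi\log p_\pi,\qquad
D(\bfp)=H\big(\tfrac{\bfp+\bfu}2\big)-\tfrac12H(\bfp)-\tfrac12H(\bfu),\\
C(\bfp)=D_0D(\bfp)\cdot H_0H(\bfp),
\end{gather*}
where $H_0^{-1}=\log m!$, and where $D_0^{-1}$ is the value of $D$ at a one-point distribution.

\begin{definition}
The \emph{entropy exponent} and the \emph{complexity exponent} of $\bfp$ are
\[
I_m=\frac{\log m!-H(\bfp)}m,\qquad J_m=-\frac1m\log\Big(1-\frac{D(\bfp)}{\log2}\Big).
\]
\end{definition}

For each $m$, the pair $(I_m,J_m)$ is a one-to-one function of $(H_0H(\bfp),C(\bfp))$, so we have only changed coordinates in the plane. Note that $mI_m$ is the Kullback--Leibler (KL) divergence of $\bfp$ from $\bfu$. We also need
\[
V(\bfp)=\sum_\pi\min\{p_\pi,1/m!\},\qquad Z_m(s)=\sum_\pi p_\pi^s\,(1/m!)^{1-s},\quad 0<s<1 .
\]
The next lemma specializes inequalities of \citet{Li91} and \citet{BH79}. A short proof is included in Appendix~\ref{pf:overlap}.

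\begin{lemma}\label{lem:overlap}
Every pmf $\bfp$ on $S_m$ satisfies
\[
V(\bfp)\le e^{-mJ_m}\le\tfrac12\log_2(2e\,m!)\,V(\bfp),\qquad
\tfrac12e^{-mI_m}\le V(\bfp)\le Z_m(s),
\]
and $Z_m(s)\ge e^{-(1-s)mI_m}$.
\end{lemma}

Thus $J_m=-\frac1m\log V(\bfp)+o(1)$, uniformly in $\bfp$, and every finite limit point of $(I_m,J_m)$ lies in the wedge $\{0\le J\le I\}$. Applied to a one-point distribution, the lemma gives $D_0\log2=1+O(\log m!/m!)$. Therefore,
\begin{equation}\label{eq:ratio}
J_m\to J<\infty\qquad\text{implies}\qquad \frac{C(\bfp)}{H_0H(\bfp)}=1-e^{-mJ+o(m)} .
\end{equation}

\section{Limit Theorems for Gaussian Processes}\label{sec:gauss}

\subsection{The Szeg\H{o} Formula}
We abbreviate $\av g=\frac1{2\pi}\int_{-\pi}^\pi g(\lambda)\,d\lambda$ and $\Delta_t=X_t-X_{t-1}$.

\begin{definition}
A \emph{spectrum} is an even function $f\ge0$ on $[-\pi,\pi]$ such that $\av{|1-e^{i\lambda}|^2f}<\infty$ and $\av{|\log f|}<\infty$. We call $(X_t)$ \emph{Gaussian with spectrum $f$} if $(\Delta_t)$ is a centered stationary Gaussian process with
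\[
\operatorname{Cov}(\Delta_0,\Delta_k)=\av{e^{ik\lambda}\,|1-e^{i\lambda}|^2f}.
\]
\end{definition}

These are exactly the processes whose increments are centered, stationary, Gaussian, and purely non-deterministic. By Kolmogorov's formula, the innovation variance is $\sigma^2=\exp\av{\log f}$. If $\av f<\infty$, then $(X_t)$ has the same OP distributions as the stationary Gaussian process with autocovariances $\av{e^{ik\lambda}f}$. For $0\le s\le1$ and $v>0$, put
\begin{equation}\label{eq:F}
F(s,v)=\frac12\av{\log\frac{(1-s)f+sv}{f^{1-s}\,v^s}},\qquad \Lambda(s)=\inf_{v>0}F(s,v).
\end{equation}

\begin{theorem}\label{thm:main}
Let $(X_t)$ be Gaussian with spectrum $f$. Then, as $m\to\infty$,
\begin{enumerate}[label=(\alph*)]
\item $-\frac1m\log Z_m(s)\to\Lambda(s)$ for every $s\in(0,1)$;
\item $I_m\to I(f):=\frac12\log\av{f/\sigma^2}\in[0,\infty]$;
\item $J_m\to J(f):=\max_{0\le s\le1}\frac12\av{\log\big(s+(1-s)f/\sigma^2\big)}\in[0,\infty)$.
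\end{enumerate}
\end{theorem}

The proof occupies Appendices~\ref{pf:matrices}--\ref{pf:main}. Part~(c) and \eqref{eq:ratio} give \eqref{eq:intro}. Part~(a) states that the R\'enyi permutation entropy of order $s\in(0,1)$ equals $\log m!-m\Lambda(s)/(1-s)+o(m)$. In the original coordinates, every process with non-constant $f$ and $\av f<\infty$ tends to the corner $(1,1)$, and the two exponents describe how it gets there.

\begin{example}\label{ex:arma}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $X_t=\alpha X_{t-1}+\varepsilon_t$ with i.i.d.\ $\varepsilon_t\sim N(0,1)$ and $-1<\alpha\le1$, so that $f=|1-\alpha e^{i\lambda}|^{-2}$ and $\sigma^2=1$. Factorize $s/f+1-s=a\,|1-\varrho e^{i\lambda}|^2$ with $|\varrho|\le1$. Then $\av{\log(s+(1-s)f)}=\log a$, and comparing coefficients gives $a=(1+\varrho^2-\alpha\varrho)^{-1}$. As $s$ runs from $0$ to $1$, $\varrho$ runs from $0$ to $\alpha$. The maximum is attained at $\varrho=\alpha/2$, so
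\[
I(f)=-\tfrac12\log(1-\alpha^2),\qquad J(f)=-\tfrac12\log(1-\alpha^2/4).
\]
For the Gaussian random walk ($\alpha=1$), we obtain
\[
\frac{C(\bfp)}{H_0H(\bfp)}=1-\Big(\frac{\sqrt3}2\Big)^{m+o(m)} .
\]
\item Substituting $1-s$ for $s$ shows that the formula for $J$ is invariant under $f\mapsto1/f$. For the moving-average (MA) process $X_t=\varepsilon_t+\alpha\varepsilon_{t-1}$ with $|\alpha|\le1$, it follows that
\[
I(f)=\tfrac12\log(1+\alpha^2),\qquad J(f)=-\tfrac12\log(1-\alpha^2/4).
\]
The autoregression with $\alpha=\frac12$ and the MA process with $\alpha^2=\frac13$ both have $I=\frac12\log\frac43$, but their complexity exponents are $\frac12\log\frac{16}{15}$ and $\frac12\log\frac{12}{11}$.
\item Fractional Brownian motion with Hurst index $h\in(0,1)$ has a spectrum proportional to $\sum_{k\in\bbz}|\lambda+2\pi k|^{-1-2h}$. Here, $I(f)=\infty$, whereas $J(f)$ is finite.
\end{enumerate}
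\end{example}

\begin{remark}\label{rem:fields}
Theorem~\ref{thm:main} also holds for the spatial OPs of a stationary Gaussian field on $\bbz^d$ whose spectral density is bounded and bounded away from zero. Then $m$ is the number of sites in a growing cube, and $\av\cdot$ is the average over $[-\pi,\pi]^d$; see the end of Appendix~\ref{pf:main}.
\end{remark}

\subsection{The Gaussian Region}
For $m=3$, the Gaussian entropy--complexity pairs form a curve \citep[Figure~1(a)]{SW25}. For long OPs, they fill the whole interior of the wedge allowed by Lemma~\ref{lem:overlap}.

\begin{theorem}\label{thm:wedge}
If the spectrum $f$ is not almost everywhere constant, then $0<J(f)<I(f)$. Conversely, whenever $0<J<I<\infty$, there is a Gaussian MA process of finite order such that $(I_m,J_m)\to(I,J)$.
\end{theorem}

We prove this in Appendix~\ref{pf:wedge}.

\section{Comparison with Non-Gaussian Noise and with Chaos}\label{sec:compare}

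\subsection{Linear Processes}
We call a probability density $\varphi$ \emph{regular} if it is bounded, continuous almost everywhere, and $O(|x|^{-r})$ as $|x|\to\infty$ for every $r>0$. Normal, uniform, exponential, and lognormal densities are examples.

\begin{theorem}\label{thm:linear}
Let $(\varepsilon_t)$ be i.i.d.\ with a regular density $\varphi$.
\begin{enumerate}[label=(\alph*)]
\item Let $\Delta_t=\sum_{k\ge0}a_k\varepsilon_{t-k}$, where $a(z)=\sum_ka_kz^k$ is a real rational function with $a(0)=1$, without poles in $|z|\le1$, and without zeros in $|z|<1$. With $f=|a(e^{i\lambda})|^2/|1-e^{i\lambda}|^2$,
\[
\liminf_{m\to\infty}I_m\ge I(f),\qquad \liminf_{m\to\infty}J_m\ge J(f).
\]
\item If $\Delta_t=\varepsilon_t$ and $\varphi$ is not a normal density, then $\liminf_mJ_m>\frac12\log\frac43$.
\end{enumerate}
\end{theorem}

The proof can be found in Appendix~\ref{pf:linear}. Since zeros on the unit circle are allowed, part~(a) covers causal and invertible stationary ARMA processes, their partial sums, and MA processes with equal weights. By Theorem~\ref{thm:main}, both bounds in (a) are attained for centered normal innovations. So for a given filter, the Gaussian OP distribution is the closest to white noise on the exponential scale.

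\subsection{Interval Maps}
For deterministic dynamics, the counterpart of Theorem~\ref{thm:main} follows from Lemma~\ref{lem:overlap} and the theorem of \citet{BKP02} by a short additional argument, which is given in Appendix~\ref{pf:maps}.

\begin{proposition}\label{prop:maps}
Let $\Phi:[0,1]\to[0,1]$ be Lipschitz continuous with finitely many strictly monotone pieces. Let $\mu$ be an invariant probability measure under which orbits almost surely have no ties, and assume that $\mu(U)\ge c\,|U|^\kappa$ for all intervals $U\subset[0,1]$ and some $c,\kappa>0$. Then $X_t=\Phi^t(X_0)$ with $X_0\sim\mu$ satisfies
\[
I_m=\frac{\log m!}m-h_\mu(\Phi)+o(1),\qquad J_m=\frac{\log m!}m-\htop(\Phi)+o(1),
\]
where $h_\mu$ is the Kolmogorov--Sinai entropy and $\htop$ the topological entropy.
\end{proposition}

The assumptions hold for the logistic map $4x(1-x)$ with the arcsine law, and for the full skew tent maps with the Lebesgue measure. Our results give a precise form to the observation of \citet{Ro07}. The ratio $J_m/I_m$ tends to $1$ for these maps, and to $J(f)/I(f)<1$ for every Gaussian process with non-constant spectrum. By Theorem~\ref{thm:wedge}, however, no threshold below $1$ separates the two classes.

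\section{Applications}\label{sec:appl}

\subsection{Testing for Serial Dependence}
A rank test for a series of length $T$ is a function of a single OP of length $m=T$. Every test based on OP frequencies is of this kind. Theorem~\ref{thm:main} determines the best error exponent that a rank test can have.

\begin{corollary}\label{cor:test}
Let the alternative be the centered stationary Gaussian process with spectrum $f$, where $\av f<\infty$. The smallest possible sum of the two error probabilities is $e^{-TJ(f)+o(T)}$ in both of the following problems:
\begin{enumerate}[label=(\alph*)]
\item the null is ``i.i.d.\ with an arbitrary continuous law'', and only the ranks are observed;
\item the null is ``i.i.d.\ $N(0,\sigma^2)$'', and the values are observed.
\end{enumerate}
\end{corollary}

See Appendix~\ref{pf:test} for the proof. Hence, on the exponential scale, the innovation sequence is the least favorable white noise, and against it, nothing is lost by passing to ranks. Note that the optimal test depends on $f$.

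\subsection{Estimation in the Entropy--Complexity Plane}
Let $\hat\bfp$ be the vector of relative frequencies of $\Pi_1,\dots,\Pi_n$, and let $\hat I_m$ and $\hat J_m$ be its exponents. The following theorem, proved in Appendix~\ref{pf:estim}, lets $n=n_m$ grow with $m$.

\begin{theorem}\label{thm:estim}
Let $(X_t)$ be Gaussian with spectrum $f$, and let $(\Delta_t)$ be absolutely regular with geometrically decreasing mixing coefficients. If $\frac1m\log\big(m!/\min\{n,m!\}\big)\to c\in[0,\infty)$, then, in probability,
\[
\hat I_m\to\max\{I(f),c\},\qquad \hat J_m\to J_c(f):=\sup_{0<s<1}\big(\Lambda(s)+cs\big).
\]
Moreover, $J_c(f)=J(f)$ if and only if $c=0$, and $J_c(f)=c$ if and only if $c\ge I(f)$.
\end{theorem}

The mixing condition holds for ARMA increments \citep{Mo88}. Suppose that $0<I(f)<\infty$. Then $\hat I_m$ is consistent as soon as $n\ge m!\,e^{-mI(f)}$, whereas $\hat J_m$ requires $n\ge m!\,e^{-o(m)}$. At the former sample size, the entropy exponent is estimated correctly, but $\hat J_m/\hat I_m\to1$. Undersampled Gaussian noise thus shows the same limiting ratio as the maps of Proposition~\ref{prop:maps}.

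\section{Conclusions}\label{sec:concl}

For long OPs, entropy and complexity measure different properties of the DGP. For a stationary Gaussian process with spectrum $f$, the entropy yields the KL rate relative to white noise of the same variance, and the complexity yields the Chernoff rate relative to the innovations. For the interval maps considered here, they yield the Kolmogorov--Sinai and the topological entropy. The near-redundancy found by \citet{SW25} for $m=3$ therefore does not persist as $m\to\infty$.

\smallskip
Our results are asymptotic in $m$, and we make no claim about their accuracy for the small lengths used in practice. A natural next step is to determine the $o(m)$ term in \eqref{eq:ratio}, in analogy with the strong Szeg\H{o} theorem. We also leave open whether the strict inequality of Theorem~\ref{thm:linear}(b) extends to other non-trivial filters.

\appendix

\section{Results from the Literature}\label{app:tools}

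Let $\Toe_m(w)=\big(\av{e^{i(j-k)\lambda}w}\big)_{1\le j,k\le m}$ denote the Toeplitz matrix of $w$.

\begin{theorem}[\citealp{GS58}]\label{thm:szego}
If $w\ge0$ and $\log w$ are integrable, then $\frac1m\log\det\Toe_m(w)\to\av{\log w}$.
\end{theorem}

\begin{theorem}[\citealp{BL76,Ba89}]\label{thm:BL}
Let $\bfb_1,\dots,\bfb_N\ne\mathbf0$ span $\bbr^m$, and put $G=\sum_j\bfb_j\bfb_j^\top$ and $c_j=\bfb_j^\top G^{-1}\bfb_j$. For integrable functions $h_j\ge0$ on $\bbr$,
\[
\int_{\bbr^m}\prod_jh_j(\bfb_j^\top\bfy)^{c_j}\,d\bfy\le(\det G)^{-1/2}\prod_j\Big(c_j^{-1/2}\int h_j\Big)^{c_j}.
\]
\end{theorem}

This is Ball's form of the inequality for the unit vectors $c_j^{-1/2}G^{-1/2}\bfb_j$, after the substitution $\bfy\mapsto G^{-1/2}\bfy$.

\begin{theorem}[\citealp{Be75,BL76,Ch19}]\label{thm:young}
On $\bbr$, we have $\|g*h\|_3\le\frac{\sqrt3}2\|g\|_{3/2}\|h\|_{3/2}$. For each $\eta>0$, there is $\delta>0$ such that, if $\|g\|_{3/2}=\|h\|_{3/2}=1$ and $\|g*h\|_3\ge\frac{\sqrt3}2-\delta$, then $g$ is within $L^{3/2}$-distance $\eta$ of a Gaussian function.
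\end{theorem}

\begin{theorem}[\citealp{BKP02}]\label{thm:BKP}
Let $\Phi$ be a continuous interval map with finitely many strictly monotone pieces, and let $N_m$ be the number of OPs of length $m$ realized by orbit segments without ties. Then $\frac1m\log N_m\to\htop(\Phi)$. If $\mu$ is an invariant probability measure under which ties have probability zero, then $\frac1mH(\bfp)\to h_\mu(\Phi)$.
\end{theorem}

\section{Proofs}\label{app:proofs}

Throughout, $\|\cdot\|$ is the Euclidean norm, and $\Ball(r)=\{\bfx\in\bbr^m:\|\bfx\|\le r\sqrt m\}$. For a square matrix $\Gamma$, we write $\Gamma+\theta$ instead of $\Gamma+\theta\,\Id$.

\subsection{Proof of Lemma~\ref{lem:overlap}}\label{pf:overlap}
Let $h$ be the binary entropy function, $u=1/m!$, and $x_\pi=\min\{p_\pi,u\}/(p_\pi+u)\le\frac12$. Expanding the definition of $D$ gives
\[
\log2-D(\bfp)=\sum_\pi\frac{p_\pi+u}2\,h(x_\pi).
\]
Since $h(x)\ge2x\log2$ on $[0,\frac12]$, this is at least $V\log2$. By Jensen's inequality, it is at most $h(V/2)\le\frac V2\log(2e/V)$, and $V\ge1/m!$. This proves the first pair of inequalities. Next, $V\le Z_m(s)$ holds termwise, and Jensen's inequality gives $Z_m(s)=\sum_{p_\pi>0}p_\pi(u/p_\pi)^{1-s}\ge e^{-(1-s)mI_m}$. Finally, $e^{-mI_m}\le Z_m(\frac12)^2\le V(2-V)$ by the Cauchy--Schwarz inequality. \qed

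\subsection{Two Properties of the Covariance Matrices}\label{pf:matrices}
Fix a spectrum $f$, and put $s_\theta=\av{\theta/(f+\theta)}$. As $0<f<\infty$ almost everywhere, $\theta\mapsto s_\theta$ is a continuous increasing bijection from $(0,\infty)$ onto $(0,1)$. We say that a sequence of invertible $m\times m$ matrices $A=A_m$ is \emph{adapted to $f$} if the following two conditions hold.
\begin{enumerate}[label=(A\arabic*)]
\item For every $\theta\ge0$, we have $\frac1m\log\det(AA^\top+\theta)\to\av{\log(f+\theta)}$.
\item For every $\theta>0$, the diagonal entries $r_i$ of $\theta(A^\top A+\theta)^{-1}$ and $r_i'$ of $\theta(AA^\top+\theta)^{-1}$ satisfy $\sum_i\big(|r_i-s_\theta|+|r_i'-s_\theta|\big)=o(m)$.
\end{enumerate}
The functions of $\theta$ in (A1) are concave, so their derivatives converge as well. Thus (A1) implies $\frac1m\sum_ir_i'\to s_\theta$. Since $|x|=x+2(-x)^+$, the condition on $r_i'$ in (A2) then reduces to
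\begin{equation}\label{eq:oneside}
\sum_i(s_\theta-r_i')^+=o(m).
\end{equation}

\begin{lemma}\label{lem:adapted}
Let $(X_t)$ be Gaussian with spectrum $f$, and let $\Gamma$ be the covariance matrix of $(X_t-X_0)_{1\le t\le m}$. Then $\Gamma^{1/2}$ is adapted to $f$.
\end{lemma}

\begin{proof}
Put $d(\lambda)=|1-e^{i\lambda}|^2$, so that $\av{\log d}=0$. Let $\Su$ be the lower triangular matrix of ones. Then $\Gamma=\Su\,\Toe_m(d\cdot f)\,\Su^\top$ is positive definite, and $\det(\Gamma+\theta)=\det W$ with $W=\Toe_m(d\cdot f)+\theta(\Su^\top\Su)^{-1}$. Furthermore,
\[
W+\theta\,\bfe_1\bfe_1^\top=\Toe_m\big(d\cdot(f+\theta)\big).
\]
The determinant of this matrix is $(1+\theta\,\bfe_1^\top W^{-1}\bfe_1)\det W$. The factor lies in $[1,1+m]$, because $\theta W^{-1}\le\Su^\top\Su$. So Theorem~\ref{thm:szego} gives (A1).

Let $\theta>0$, and let $(b_k)_{|k|\le k_0}$ be real with sum zero and $\hat b(\lambda)=\sum_kb_ke^{ik\lambda}$. For $k_0<i\le m-k_0$, we apply the inequality $[(\Gamma+\theta)^{-1}]_{ii}\ge2x_i-\bfx^\top(\Gamma+\theta)\bfx$ to $x_t=b_{t-i}$ and obtain
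\[
\frac{r_i'}\theta\ge2\big\langle\hat b\big\rangle-\big\langle|\hat b|^2(f+\theta)\big\rangle
=\frac{s_\theta}\theta-\av{\Big|\hat b-\frac1{f+\theta}\Big|^2(f+\theta)}.
\]
The last average can be made arbitrarily small. Indeed, the weight $d\cdot(f+\theta)$ is integrable, and $\big((1-e^{i\lambda})(f+\theta)\big)^{-1}$ is square integrable with respect to it. We approximate this function by a trigonometric polynomial $P$, whose coefficients can be taken real as $f$ is even, and we set $\hat b=(1-e^{i\lambda})P$. This proves \eqref{eq:oneside}. Since $\Gamma^{1/2}$ is symmetric, $r_i=r_i'$, and (A2) follows.
\end{proof}

\subsection{The Function $\Lambda$}
Substituting $v=\theta(1-s)/s$ in \eqref{eq:F} gives, for $0<s<1$,
\begin{equation}\label{eq:Ftheta}
2F(s,v)=\av{\log(f+\theta)}-s\log\theta-(1-s)\av{\log f}+s\log s+(1-s)\log(1-s).
\end{equation}
The right-hand side is strictly convex in $\log\theta$, with derivative $s_\theta-s$. So $\Lambda(s)$ is attained at the unique $\theta=\theta(s)$ with $s_\theta=s$. We denote the corresponding $v$ by $v(s)$.

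\begin{lemma}\label{lem:Lambda}
The function $\Lambda$ is non-negative, concave, and differentiable on $(0,1)$, with $\Lambda(0+)=\Lambda(1-)=0$. It attains its maximum in $(0,1)$, and this maximum equals $J(f)$. Moreover, $\liminf_{s\uparrow1}\Lambda(s)/(1-s)\ge I(f)$.
\end{lemma}

\begin{proof}
Each $F(\cdot,v)$ is non-negative and concave, and hence so is $\Lambda$. By \eqref{eq:Ftheta}, $\Lambda$ is a Legendre transform up to smooth terms, which gives $\Lambda'(s)=\frac12\log(\sigma^2/v(s))$. The function
\[
F(s,\sigma^2)=\tfrac12\av{\log(s+(1-s)f/\sigma^2)}
\]
dominates $\Lambda$ and vanishes at $s=0$ and $s=1$. It is continuous on $[0,1]$, because $|\log(s+(1-s)x)|\le|\log x|$, and it is differentiable on $(0,1)$. Thus $\Lambda(0+)=\Lambda(1-)=0$, and $\Lambda$ has a maximizer $s_*\in(0,1)$, at which $v(s_*)=\sigma^2$. The non-negative function $F(\cdot,\sigma^2)-\Lambda$ vanishes at $s_*$, so $\partial_sF(s_*,\sigma^2)=\Lambda'(s_*)=0$. By concavity, $J(f)=F(s_*,\sigma^2)=\Lambda(s_*)$.

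Concavity also gives $\Lambda(s)/(1-s)\ge-\Lambda'(s)=\frac12\log(v(s)/\sigma^2)$. As $s\uparrow1$, we have $\theta\to\infty$, and $v(s)=s^{-1}\av{\theta f/(f+\theta)}\to\av f$ by monotone convergence.
\end{proof}

The next lemma is the usual change-of-measure argument for Chernoff's bound.

\begin{lemma}\label{lem:tilt}
Let $p_m$ and $q_m$ be positive probability densities on a common measure space, and let $-\frac1m\log\int p_m^sq_m^{1-s}\to\Psi(s)$ on $(0,1)$, where $\Psi$ is differentiable and $\Psi(0+)=\Psi(1-)=0$. Then, for $c\ge0$,
\[
-\frac1m\log\int\min\{e^{-cm}p_m,\,q_m\}\to\sup_{0<s<1}\big(\Psi(s)+cs\big).
\]
\end{lemma}

\begin{proof}
With $\ell=\frac1m\log(p_m/q_m)$, we have
\[
\min\{e^{-cm}p_m,q_m\}=e^{-csm}\,p_m^sq_m^{1-s}\,\exp\big(-m\max\{(1-s)(c-\ell),\,s(\ell-c)\}\big).
\]
The last factor is at most $1$, so the lower limit is at least the supremum. Under the density proportional to $p_m^sq_m^{1-s}$, we have $\frac1m\log\bbe e^{tm\ell}\to\Psi(s)-\Psi(s+t)$ for small $|t|$. By Markov's inequality, $\ell\to\ell_s:=-\Psi'(s)$ in probability. So for every $s$, the upper limit is at most
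\[
\Psi(s)+cs+\max\{(1-s)(c-\ell_s),\,s(\ell_s-c)\}.
\]
If $\ell_s=c$ for some $s$, we are done. Otherwise, note that $\Psi$ is concave by H\"older's inequality, so $\ell_s$ is continuous, non-decreasing, and has a zero. Hence $0\le\ell_s<c$ for $s$ near $1$, and we let $s\uparrow1$.
\end{proof}

\subsection{The Main Estimate}\label{pf:estimate}

\begin{proposition}\label{prop:key}
Let $A$ be adapted to $f$, and let $\bfeps\in\bbr^m$ have i.i.d.\ components with a regular density $\varphi$. Let $\bfxi\in\bbr^m$ be independent of $\bfeps$, take its values in a subspace whose dimension is bounded in $m$, and satisfy $\sup_m\bbe\|\bfxi\|_\infty^r<\infty$ for all $r>0$. Then, for $0<s<1$, the pmf of $\Pi(A\bfeps+\bfxi)$ satisfies
\[
\limsup_{m\to\infty}\tfrac1m\log Z_m(s)\le-\Lambda(s).
\]
\end{proposition}

\begin{proof}
The idea is to bound the uniform weight $1/m!$ by a product of one-dimensional densities, chosen from a short list, and then to apply Theorem~\ref{thm:BL}. For a finite measure $\nu$ on $\bbr^m$, put $Z(\nu)=\sum_\pi\nu(\Pi=\pi)^s(m!)^{s-1}$. This functional is monotone in $\nu$, and for weights $w_k\ge0$,
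\begin{equation}\label{eq:subadd}
Z\Big(\sum_kw_k\nu_k\Big)\le\sum_kw_k^s\,Z(\nu_k).
\end{equation}

\emph{Step 1: Constants.} Fix $\eta\in(0,1)$. We choose $K,L,\rho,\delta,R,M$ in this order, and none of them depends on $m$.

Let $\varphi_k=\sup_{[k,k+1)}\varphi$. By regularity, there is an integer $K\ge1$ with $\sum_{k\notin[-K,K)}(\varphi_k/\eta)^s\le\eta$. Put $\chi=\varphi\mathbf1_{[-K,K)}+\eta\mathbf1_{[0,1)}$. Then $\int\chi\le1+\eta$, $\|\chi-\varphi\|_1\le2\eta$, and
\begin{equation}\label{eq:envelope}
\varphi\le\chi+\sum_{k\notin[-K,K)}\frac{\varphi_k}\eta\,\chi(\cdot-k).
\end{equation}
Let $\psi(t)=\sup_{t'}\chi(t')e^{-L|t-t'|}$. Then $\psi\ge\chi$, $\psi>0$, and $\log\psi$ is $L$-Lipschitz. As $L\to\infty$, $\psi$ decreases to $\chi$ at every continuity point of $\chi$. By dominated convergence, we can fix $L\ge1$ such that $\int\psi\le1+2\eta$ and $\|\psi-\varphi\|_1\le3\eta$. Put $\rho=\eta/L$.

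For an $m\times m$ matrix $B$, the set $B\,\Ball(r)$ is covered by at most
\begin{equation}\label{eq:cover}
(1+\eta)^{m/2}\det\Big(\Id+\frac{4r^2}{\eta t^2}BB^\top\Big)^{1/2}
\end{equation}
translates of $\Ball(t)$. To see this, take a maximal $t\sqrt m$-separated subset. The translates of $\Ball(t/2)$ around its points have disjoint interiors and lie in $B\,\Ball(r)+\Ball(t/2)$. By comparing support functions, this sum is contained in $E^{1/2}\Ball(1)$ with $E=(1+\eta^{-1})r^2BB^\top+(1+\eta)t^2/4$. Comparing volumes gives \eqref{eq:cover}.

By (A1), $\frac1m\log\det(\Id+\tau(AA^\top)^{\pm1})\to\av{\log(1+\tau f^{\pm1})}$ for $\tau>0$, and both limits tend to $0$ as $\tau\downarrow0$. Hence, we can fix $\delta>0$ small and $R$ large such that, for all large $m$, there are sets $\mathcal B,\mathcal C\subset\bbr^m$ with at most $e^{\eta m}$ elements each and
\begin{equation}\label{eq:nets}
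A^{-1}\Ball(2\delta)\subset\mathcal B+\Ball(\rho),\qquad A\,\Ball(K+1)\subset\mathcal C+\Ball(R).
\end{equation}
Finally, fix an integer $M$ so large that $\zeta=e/(M\delta)$ satisfies $\zeta R\sqrt{\pi/\eta}\le\eta$.

\smallskip
\emph{Step 2: Truncation.} Let $r_0$ bound the dimension of the subspace containing $\bfxi$. In this subspace, the shell $\{j-1\le\|\cdot\|_\infty<j\}$ can be split into at most $(1+4j/\delta)^{r_0}$ Borel sets of $\|\cdot\|_\infty$-diameter at most $\delta$. By the moment assumption, the $s$th powers of the probabilities of all these sets have a sum that is bounded in $m$. We condition on the set containing $\bfxi$, apply \eqref{eq:envelope} to each component of $\bfeps$, and use \eqref{eq:subadd}. This gives
\begin{equation}\label{eq:step2}
Z_m(s)\le O(1)\,e^{\eta m}\sup_\nu Z(\nu),
\end{equation}
where $\nu$ runs through the measures with a density of the form
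\[
\bfx\mapsto|\det A|^{-1}\,\bbe\,\chi^{\otimes m}\big(A^{-1}(\bfx-\bfa-\bfz)\big),
\]
with a fixed $\bfa\in\bbr^m$ and a random vector $\bfz$ satisfying $\|\bfz\|_\infty\le\delta$. Fix such a $\nu$. All bounds below are uniform in $\nu$.

\smallskip
\emph{Step 3: Counting OPs.} The intervals $U_j=[j\delta,(j+1)\delta)$ induce a partition of $\bbr^m$ into cubes. Let $Q_\bfx$ be the cube containing $\bfx$, and let $n_j$ be the number of components of $\bfx$ in $U_j$. At most $\prod_jn_j!$ OPs occur in $Q_\bfx$. By \eqref{eq:subadd}, and by H\"older's inequality within each cube,
\begin{equation}\label{eq:cells}
Z(\nu)\le\int\Big(\frac{\nu(Q_\bfx)}{\delta^m}\Big)^s\,w(\bfx)^{1-s}\,d\bfx,\qquad w(\bfx)=\frac{\prod_jn_j!}{m!\,\delta^m}.
\end{equation}
Call $j$ heavy if $n_j\ge m/M$; there are at most $M$ such $j$. We use $n_j!\le e\sqrt m\,(n_j/e)^{n_j}$ for heavy $j$, $n_j!\le(m/M)^{n_j}$ for the other $j$, and $m!\ge(m/e)^m$. This yields
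\begin{equation}\label{eq:types}
w(\bfx)\le(e\sqrt m)^M\prod_{i=1}^m\big(g_\bfx(x_i)+\zeta\big),\qquad g_\bfx=\sum_{j\text{ heavy}}\frac{n_j}{m\delta}\,\mathbf1_{U_j}.
\end{equation}
Here, $0\le g_\bfx\le1/\delta$ and $\int g_\bfx\le1$. If $\bfx$ ranges over a translate of $\Ball(R)$, its components can meet at most $m(2R\sqrt m/\delta+2)$ of the intervals. Since $g_\bfx$ is specified by at most $M$ intervals and their counts, it then ranges over a family whose size is bounded by a polynomial in $m$.

\smallskip
\emph{Step 4: Reduction to a product integral.} We have
\[
\frac{\nu(Q_\bfx)}{\delta^m}\le|\det A|^{-1}\sup_{\bfz'\in\Ball(2\delta)}\chi^{\otimes m}\big(A^{-1}(\bfx-\bfa)+A^{-1}\bfz'\big).
\]
By \eqref{eq:nets}, the argument of $\chi^{\otimes m}$ differs from one of the points $\bfy_\bfb=A^{-1}(\bfx-\bfa)+\bfb$, $\bfb\in\mathcal B$, by an element of $\Ball(\rho)$. Such an element has $\ell^1$-norm at most $\rho m=\eta m/L$. Also, $\chi^{\otimes m}$ vanishes outside $\Ball(K)$, and $\rho\le1$. Thus
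\[
\Big(\frac{\nu(Q_\bfx)}{\delta^m}\Big)^s\le e^{\eta m}|\det A|^{-s}\sum_{\bfb\in\mathcal B}\psi^{\otimes m}(\bfy_\bfb)^s\,\mathbf1\{\bfy_\bfb\in\Ball(K+1)\}.
\]
We insert this into \eqref{eq:cells} and substitute $\bfy=\bfy_\bfb$ in each summand, so that $\bfx=A\bfy+\bfa-A\bfb$. By \eqref{eq:nets}, the domain $\Ball(K+1)$ is covered by the sets
\[
Y_\bfc=\{\bfy\in\Ball(K+1):\ A\bfy-\bfc\in\Ball(R)\},\qquad\bfc\in\mathcal C.
\]
On $Y_\bfc$, the point $\bfx$ stays in a translate of $\Ball(R)$, so we can apply \eqref{eq:types} and sum over polynomially many functions $g$. Together with \eqref{eq:step2}, we arrive at
\begin{equation}\label{eq:product}
Z_m(s)\le e^{4\eta m+o(m)}\,|\det A|^{1-s}\,\sup\int_{Y_\bfc}\prod_{i=1}^m\psi(y_i)^s\,\gamma_i\big((A\bfy)_i\big)^{1-s}\,d\bfy .
\end{equation}
The supremum is over $\bfc\in\mathcal C$ and over measurable functions with $\zeta\le\gamma_i\le\zeta+1/\delta$ and $\int(\gamma_i-\zeta)\le1$.

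To make these functions integrable, put $\tilde\gamma_i(t)=\gamma_i(t)\exp(-\eta(t-c_i)^2/R^2)$. By the choice of $M$, we have $\int\tilde\gamma_i\le1+\eta$. For any exponents $\kappa_i\in[0,1]$,
\begin{equation}\label{eq:damp}
\prod_i\gamma_i\big((A\bfy)_i\big)^{\kappa_i}\le e^{\eta m}\prod_i\tilde\gamma_i\big((A\bfy)_i\big)^{\kappa_i}\qquad\text{on }Y_\bfc .
\end{equation}

\smallskip
\emph{Step 5: The Brascamp--Lieb inequality.} Let $\theta=\theta(s)$, and let $r_i,r_i'\in(0,1)$ be as in (A2). We first replace the exponents $s$ and $1-s$ in the integral in \eqref{eq:product} by $r_i$ and $1-r_i'$. This changes the integrand by a factor $e^{o(m)}$, uniformly on $Y_\bfc$. Indeed, the $\log\gamma_i$ are uniformly bounded, $|\log\psi(t)|\le|\log\psi(0)|+L|t|$, and
\[
\sum_i|r_i-s|\,|y_i|\le\Big(\sum_i|r_i-s|\Big)^{1/2}(K+1)\sqrt m=o(m).
\]
Next, we use \eqref{eq:damp} and extend the integral to $\bbr^m$. We apply Theorem~\ref{thm:BL} to the vectors $\sqrt\theta\,\bfe_i$ with the function $\psi(\cdot/\sqrt\theta)$, together with the rows of $A$ with the functions $\tilde\gamma_i$. Then $G=A^\top A+\theta$. Since $AG^{-1}A^\top=\Id-\theta(AA^\top+\theta)^{-1}$, the exponents in Theorem~\ref{thm:BL} are exactly $r_i$ and $1-r_i'$, and they sum to $m$. Hence
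\[
Z_m(s)\le e^{7\eta m+o(m)}\,\frac{|\det A|^{1-s}}{\det(A^\top A+\theta)^{1/2}}\,\prod_i\Big(\frac\theta{r_i}\Big)^{r_i/2}(1-r_i')^{-(1-r_i')/2}.
\]
By (A1), (A2), the uniform continuity of $x\log x$ on $[0,1]$, and \eqref{eq:Ftheta}, the right-hand side equals $\exp(7\eta m-m\Lambda(s)+o(m))$. Letting $\eta\downarrow0$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}
(a) The pmf $\bfp$ is the image of $N(\mathbf0,\Gamma)$ under $\Pi$. Lemma~\ref{lem:adapted} and Proposition~\ref{prop:key}, with $A=\Gamma^{1/2}$ and $\bfxi=\mathbf0$, give the upper bound on $Z_m(s)$. For each $v>0$, $\bfu$ is the image of $N(\mathbf0,v\,\Id)$. Denote the two normal densities by $p$ and $q$. H\"older's inequality on each set $\{\Pi=\pi\}$, a Gaussian integral, and (A1) give
\begin{equation}\label{eq:gaussint}
Z_m(s)\ge\int p^sq^{1-s}=\frac{(\det\Gamma)^{(1-s)/2}\,v^{sm/2}}{\det((1-s)\Gamma+sv)^{1/2}}=e^{-mF(s,v)+o(m)}.
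\end{equation}
It remains to take $v=v(s)$.

(b) By Lemma~\ref{lem:overlap} and (a), $\liminf I_m\ge\Lambda(s)/(1-s)$ for all $s$. So $\liminf I_m\ge I(f)$ by Lemma~\ref{lem:Lambda}. If $\av f<\infty$, then $\bfp$ and $\bfu$ are the images of $N(\mathbf0,\Toe_m(f))$ and $N(\mathbf0,\av f\Id)$. The KL divergence does not increase under $\Pi$, so Theorem~\ref{thm:szego} gives
\[
I_m\le\tfrac12\log\av f-\tfrac1{2m}\log\det\Toe_m(f)\to I(f).
\]
In passing, we have shown that
\begin{equation}\label{eq:slope}
\Lambda(s)/(1-s)\le I(f)\quad\text{for all }s,\qquad\lim_{s\uparrow1}\Lambda(s)/(1-s)=I(f).
\end{equation}

(c) All $p_\pi$ are positive, since $\Gamma$ is invertible. By (a) and Lemma~\ref{lem:Lambda}, we can apply Lemma~\ref{lem:tilt} with $c=0$. It gives $-\frac1m\log V(\bfp)\to J(f)$, and the claim follows from Lemma~\ref{lem:overlap}. \qed

\smallskip
For Remark~\ref{rem:fields}, let $\Gamma$ be the covariance matrix of the field on the cube. Then (A1) is the multidimensional Szeg\H{o} theorem \citep{Li75}, and \eqref{eq:oneside} follows as in Lemma~\ref{lem:adapted}, now with arbitrary finitely supported $(b_k)_{k\in\bbz^d}$. The remaining arguments are unchanged.

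\subsection{Proof of Theorem~\ref{thm:wedge}}\label{pf:wedge}
If $f$ is not constant, the strict concavity of the logarithm gives $I(f)>0$ and $F(\frac12,\sigma^2)>0$. If $I(f)<\infty$, Jensen's inequality and $s_*\in(0,1)$ give
\[
J(f)\le\tfrac12\log\big(s_*+(1-s_*)e^{2I(f)}\big)<I(f).
\]
If $I(f)=\infty$, the inequality holds because $J(f)$ is finite.

For the converse, choose $\eta>0$ with $I-\eta>J$. For $t\in(0,1)$ and $x\in[I-\eta,I+\eta]$, let $f_{t,x}$ equal $a$ on $\{|\lambda|\le(1-t)\pi\}$ and $b$ elsewhere. Here, $0<b<1<a$ are determined by $\av{\log f_{t,x}}=0$ and $I(f_{t,x})=x$. They exist uniquely and are continuous in $(t,x)$, because $I$ increases strictly from $0$ to $\infty$ with $a/b$. Since $e^{2x}\le a\le e^{2x}/(1-t)$, we have, for every $s\in(0,1)$,
\[
t\log s+(1-t)\log\big(s+(1-s)e^{2(I-\eta)}\big)\le2J(f_{t,x})\le(1-t)\log\frac{e^{2(I+\eta)}}{1-t}.
\]
Taking first $s$ and then $t_0$ small, and taking $t_1>t_0$ close to $1$, we get $J(f_{t_0,x})>J>J(f_{t_1,x})$ for all $x$.

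On the rectangle $[t_0,t_1]\times[I-\eta,I+\eta]$, the functions $f_{t,x}$ form an $L^1$-continuous family with values in a compact subinterval of $(0,\infty)$. Their Fej\'er means $f_{t,x}^{(q)}$ have the same properties and converge to $f_{t,x}$ in $L^1$, uniformly on the rectangle. On functions with values in this interval, the functionals $I(\cdot)$ and $J(\cdot)$ are $L^1$-Lipschitz. Hence, for large $q$, the function $J(f^{(q)}_{t,x})-J$ has opposite signs on the sides $t=t_0$ and $t=t_1$, and $I(f^{(q)}_{t,x})-I$ has opposite signs on the other two sides. By the Poincar\'e--Miranda theorem, they have a common zero. The corresponding $f^{(q)}_{t,x}$ is a positive cosine polynomial, and by the Fej\'er--Riesz theorem, it is the spectrum of an MA process of finite order. Now apply Theorem~\ref{thm:main}. \qed

\subsection{Proof of Theorem~\ref{thm:linear}}\label{pf:linear}
(a) Write $(X_t-X_0)_{1\le t\le m}=A\bfeps+\bfxi$, where $\bfeps=(\varepsilon_1,\dots,\varepsilon_m)^\top$, where $A$ is the lower triangular Toeplitz matrix with entries $a_0+\dots+a_{i-j}$, and where
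\[
\xi_t=d_1+\dots+d_t,\qquad d_t=\sum_{j\le0}a_{t-j}\,\varepsilon_j .
\]
As $a(z)$ is rational, $(d_t)$ satisfies a fixed linear recursion from some fixed index on. So $\bfxi$ lies in a subspace of bounded dimension. As the $a_k$ decay geometrically, $\sum_{t\ge1}|d_t|$ has finite moments of all orders, and it dominates $\|\bfxi\|_\infty$.

We check that $A$ is adapted to $f$. Let $\Gamma$ be as in Lemma~\ref{lem:adapted}. Using the above decomposition with standard normal innovations, we see that $\Gamma=AA^\top+W$ with $W$ positive semidefinite. We have $\det A=1$, and $\av{\log f}=0$ by Jensen's formula. Therefore,
\[
1\le\frac{\det(\Gamma+\theta)}{\det(AA^\top+\theta)}=\det\big(\Id+W^{1/2}(AA^\top+\theta)^{-1}W^{1/2}\big)\le\frac{\det\Gamma}{\det(AA^\top)}=e^{o(m)},
\]
which gives (A1). Condition \eqref{eq:oneside} is inherited from $\Gamma$, since $(AA^\top+\theta)^{-1}\ge(\Gamma+\theta)^{-1}$. Reversing the order of rows and columns turns the Toeplitz matrix $A$ into $A^\top$. So $r_i=r'_{m+1-i}$, and (A2) holds. Both claims now follow from Proposition~\ref{prop:key} together with Lemmas~\ref{lem:overlap} and~\ref{lem:Lambda}.

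(b) Here, $A=\Su$ and $\bfxi=\mathbf0$, and we take $s=\frac23$. For an integrable $g\ge0$, let $N(g)$ be the norm of the convolution with $g^{2/3}$ as an operator from $L^{3/2}$ to $L^3$. By \eqref{eq:product} and \eqref{eq:damp},
\[
Z_m(\tfrac23)\le e^{5\eta m+o(m)}\sup\int h_m,\qquad h_1=\tilde\gamma_1^{1/3}\psi^{2/3},\quad h_i=\tilde\gamma_i^{1/3}\,(\psi^{2/3}*h_{i-1}).
\]
H\"older's and Young's inequalities give $\|h_1\|_{3/2}\le2\|\psi^{2/3}\|_3$, as well as
\[
\|h_i\|_{3/2}\le(1+\eta)N(\psi)\,\|h_{i-1}\|_{3/2},\qquad\int h_m\le2\,\|\psi^{2/3}\|_1\,\|h_{m-1}\|_{3/2}.
\]
Moreover, $|N(\psi)-N(\varphi)|\le\|\psi^{2/3}-\varphi^{2/3}\|_{3/2}\le(3\eta)^{2/3}$. Letting $\eta\downarrow0$ and using Lemma~\ref{lem:overlap}, we obtain $\liminf J_m\ge-\log N(\varphi)$. By Theorem~\ref{thm:young}, $N(\varphi)\le\sqrt3/2$, and equality forces $\varphi^{2/3}$ to be an $L^{3/2}$-limit of Gaussian functions. In that case, $\varphi$ is an $L^1$-limit of normal densities and hence normal. \qed

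\subsection{Proof of Proposition~\ref{prop:maps}}\label{pf:maps}
The claim on $I_m$ is contained in Theorem~\ref{thm:BKP}. For $J_m$, note that
\[
\#\{\pi:p_\pi\ge1/m!\}\le m!\,V(\bfp)\le N_m=e^{m\htop+o(m)}.
\]
By Lemma~\ref{lem:overlap}, it suffices to bound the left-hand side from below. Let $L\ge1$ be a Lipschitz constant of $\Phi$, so that $\htop\le\log L$, and let $\eta>0$. By Bowen's definition of $\htop$, there is $\delta\in(0,1)$ with the following property. For all large $m$, there are at least $e^{m(\htop-\eta)}$ points $x$ whose orbit segments of length $m$ have pairwise $\|\cdot\|_\infty$-distances greater than $3\delta$.

The interval $U_x=\{y\in[0,1]:|y-x|\le\delta L^{-m}\}$ has measure at least $c\,(\delta L^{-m})^\kappa$. So for large $m$, some OP $\pi_x$ occurs on a subset of $U_x$ of measure at least $c\,(\delta L^{-m})^\kappa/N_m\ge1/m!$. Pick $y_x$ in this subset. The orbit segments of the $y_x$ have pairwise distances greater than $\delta$. Hence, they have distinct itineraries with respect to a partition of $[0,1]$ into $k=\lceil1/\delta\rceil$ intervals of equal length. An itinerary is determined by the OP and by the numbers of visits to the $k$ intervals. So at most $(m+1)^k$ of the $\pi_x$ coincide, and at least $(m+1)^{-k}e^{m(\htop-\eta)}$ OPs satisfy $p_\pi\ge1/m!$. \qed

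\subsection{Proof of Corollary~\ref{cor:test}}\label{pf:test}
For two simple hypotheses with densities $p$ and $q$, the smallest sum of error probabilities is $\int\min\{p,q\}$. In (a), the ranks are uniform under the null, so this sum is $V(\bfp)$ with $m=T$, and Theorem~\ref{thm:main}(c) applies. In (b), we use the Gaussian integral in \eqref{eq:gaussint} with $\Toe_T(f)$ in place of $\Gamma$ and with $v=\sigma^2$. By Theorem~\ref{thm:szego}, Lemma~\ref{lem:tilt} applies with $\Psi=F(\cdot,\sigma^2)$ and $c=0$, and it gives the exponent $J(f)$. \qed

\subsection{Proof of Theorem~\ref{thm:estim}}\label{pf:estim}
Put $N=\min\{n,m!\}=m!\,e^{-cm+o(m)}$. By Lemma~\ref{lem:tilt}, every sequence $k=Ne^{o(m)}$ satisfies
\begin{equation}\label{eq:Jc}
\frac1{m!}\sum_\pi\min\{kp_\pi,1\}=e^{-mJ_c(f)+o(m)}.
\end{equation}
We split $\{1,\dots,n\}$ into arithmetic progressions with step $m^2$ and with sizes $k\in[k_0,2k_0)$, where $k_0=\lfloor N/m^2\rfloor$. Then $k\le m!$, and $\hat\bfp$ is a convex combination of the empirical pmfs of these groups. Each $\Pi_t$ depends on $m-1$ consecutive increments. By absolute regularity, the joint law of the OPs in a group is therefore within total variation distance $m!\,\beta_{m^2-m}$ of that of an i.i.d.\ sample, where $\beta_j$ are the mixing coefficients. This distance is $o(1/\log m!)$. Let $\tilde\bfp$ denote the empirical pmf of an i.i.d.\ sample of size $k$ from $\bfp$.

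\smallskip
\emph{Complexity.} We have $\bbe\min\{\hat p_\pi,1/m!\}\le\min\{p_\pi,\,1/m!,\,np_\pi/m!\}$. So $\bbe V(\hat\bfp)$ is at most \eqref{eq:Jc} with $k=N$, and Markov's inequality gives the lower bound on $\hat J_m$.

Conversely, since $k\le m!$, the quantity $m!\,V(\tilde\bfp)$ is the number of distinct OPs in the sample. Its mean is at least $(1-e^{-1})\sum_\pi\min\{kp_\pi,1\}$, which tends to infinity. Its variance is at most its mean, because the indicators of occurrence are negatively correlated. So for $\eta>0$, each group has $V\ge e^{-m(J_c(f)+\eta)}$ with probability $1-o(1)$, uniformly over the groups. The total weight of the groups violating this bound tends to zero in probability. As $V$ is concave, $V(\hat\bfp)\ge\frac12e^{-m(J_c(f)+\eta)}$ with probability tending to one. By Lemma~\ref{lem:overlap}, $\hat J_m\to J_c(f)$.

\smallskip
\emph{Entropy.} Put $\ell(\pi)=\frac1m\log(m!\,p_\pi)$. For $x<I(f)$, \eqref{eq:slope} provides $s$ with $\Lambda(s)>(1-s)x$. By Markov's inequality, for all $t\ge0$,
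\begin{equation}\label{eq:tail}
\bbp\big(\ell(\Pi_1)\le x-t\big)\le Z_m(s)\,e^{(1-s)m(x-t)}=o(1)\,e^{-(1-s)mt}.
\end{equation}
Hence, the set $\mathcal A=\{\ell>x\}$ satisfies $\hat\bfp(\mathcal A)\to1$ in probability, while $\bfu(\mathcal A)\le e^{-mx}$. The log-sum inequality gives $m\hat I_m\ge\hat\bfp(\mathcal A)\,mx-\log2$. Also, $H(\hat\bfp)\le\log N$ gives $\hat I_m\ge c-o(1)$. This proves the lower bound in probability, which settles the case $I(f)=\infty$.

If $I(f)<\infty$, then \eqref{eq:tail} and $\bbe\,\ell(\Pi_1)=I_m\to I(f)$ imply that $\ell(\Pi_1)\to I(f)$ in $L^1$. Conditioning on one observation of the i.i.d.\ sample and using Jensen's inequality, we get
\[
\bbe\big(\log m!-H(\tilde\bfp)\big)\le\bbe\log\Big(\frac{m!}k+e^{m\ell(\Pi_1)}\Big)\le m\max\{c,I(f)\}+o(m).
\]
By the total variation bound and the concavity of $H$, it follows that $\limsup\bbe\hat I_m\le\max\{c,I(f)\}$. Since $\hat I_m\ge0$, this and the lower bound give convergence in probability.

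\smallskip
Finally, $J_0(f)=J(f)$ and $J_c(f)\ge J(f)+cs_*$ by Lemma~\ref{lem:Lambda}. Letting $s\uparrow1$ shows that $J_c(f)\ge c$, with equality if and only if $\Lambda(s)\le(1-s)c$ for all $s$. By \eqref{eq:slope}, this means $c\ge I(f)$. \qed

\end{document}
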